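\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\title{Minimax Optimal Deep Neural Network Classifiers\\ Under Spatially Varying Class Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the separation between two classes varies along a smooth decision boundary, existing guarantees for deep neural network (DNN) classifiers depend on the smallest local noise exponent. We determine the minimax excess risk as a function of the whole exponent profile $K$. First, for $\beta$-smooth boundaries in dimension $d$ and regular $K$, the risk is of exact order $\int n^{-r(K(u))}du$, where $r$ is the Mammen--Tsybakov exponent. This sharpens the main theorem of Hu, Liu, Shang and Cheng when $\beta\ge d-1$ and corrects it when $\beta<d-1$. For $\beta\ne d-1$ we also find the exact order when $K$ is merely measurable and only its distribution is prescribed. Second, when the boundary is a sum of compositional functions of $s$ variables each, the smallest exponent is replaced by a min--max of $K$ over coordinate fibres. The resulting rate can be faster by a power of $n$. It is optimal up to logarithms, and classifiers fitted cell by cell cannot achieve this gain. One ReLU network classifier attains all these rates without knowing $K$, the smoothness or the structure.
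\end{abstract}

\section{Introduction}

Deep networks classify high-dimensional data well, and minimax theory offers a way to ask which properties of the data a classifier can exploit. Two such properties are the regularity of the decision boundary and the separation of the classes near it. Classical theory describes the separation by one noise exponent \citep{mt99,t04}. Yet two classes may be easy to tell apart along one part of the boundary and hard to tell apart along another.

\citet{hu22} modelled this by a local noise exponent $K(u)$. They analyzed a divide-and-conquer DNN classifier whose architecture is tuned to $K$ and to the smoothness. Up to logarithms, their bound is the classical rate at the exponent $\kappa^-=\inf K$, for both smooth and compositional boundaries. Their lower bound allows $K$ to equal $\kappa^-$ everywhere. It therefore leaves open how hard the problem is when $K$ really varies, and whether well-separated regions can help with the others. We answer both questions.

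\begin{itemize}
\item For smooth boundaries we find the minimax risk up to constants for every regular profile $K$ (Theorem \ref{thm:exact}). We then remove all regularity assumptions on $K$ (Theorem \ref{thm:rough}). Both answers change character at $\beta=d-1$.
\item For compositional boundaries of interaction order $s$ we show that $\kappa^-$ is replaced by
\[
\kappa_s=\min_{|S|=s}\ \min_{v\in[0,1]^S}\ \max_{u:\,u_S=v}K(u)
\]
(Theorem \ref{thm:comp}). A component of the boundary can be learned wherever the separation is best on its fibre. Dividing the domain into independent cells forfeits this polynomial gain (Proposition \ref{prop:cell}).
\end{itemize}
The same classifier is used in every upper bound, and it has no tuning parameter.

\section{Preliminary}

Let $d\ge2$, $m=d-1$, $\cU=[0,1]^m$ and $L=\lceil\log n\rceil$. Points of $[0,1]^d$ are written $x=(u,z)$ with $u\in\cU$, and $u_S=(u_j)_{j\in S}$. We use $|\cdot|$ for Lebesgue measure and for cardinality. A dyadic cube $Q\subset\cU$ of level $j(Q)$ has side $h_Q=2^{-j(Q)}$ and lower corner $u_Q$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the class of distributions under study. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $L$. All statements are for sufficiently large $n$.

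\subsection{Binary classification}

We observe $n$ independent copies of $(x,y)$, where $\PP(y=1)=\PP(y=-1)=1/2$. Given $y=1$ and $y=-1$, the feature $x$ has densities $p$ and $q$ on $[0,1]^d$, both bounded by $C_0$. A function $f:\cU\to\mathbb R$ defines the classifier $C_f$ that predicts $1$ exactly when $z\le f(u)$. We assume that $(p-q)(u,z)\,(f^*(u)-z)\ge0$ for a boundary function $f^*$, so that $C_{f^*}$ is a Bayes classifier. For $D\subset\cU$, the local excess risk and the local empirical risk are
\[
\cE_D(f)=\frac12\int_{\{u\in D,\ C_f\ne C_{f^*}\}}|p-q|,\qquad
R_{n,D}(f)=\frac1n\sum_{i=1}^n\mathbb I\{u_i\in D,\ C_f(x_i)\ne y_i\}.
\]
We also put $d_D(f,g)=\int_D(|f-g|\wedge1)$. The subscript is dropped when $D=\cU$. The minimax risk of a class $\cP$ is $\cM_n(\cP)=\inf_{\hat C}\sup_{\cP}\EE\,\cE(\hat C)$, where the infimum is over all classifiers.

\subsection{Smooth boundary assumption}

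The H\"older ball $\cH(m,\beta)$ consists of the functions on $[0,1]^m$ of H\"older norm at most $H$. This norm is the sum of the sup norms of all derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-H\"older seminorms of those of top order.

\subsection{Separation assumption}

Let $K:\cU\to(0,\infty]$ be measurable, with essential infimum $\kappa^->0$ and essential supremum $\kappa^+$. Put $a=1/K$ and $\bar a=1/\kappa^-$. We use the two conditions of \citet{hu22} in the following form.
\begin{itemize}
\item[(M1)] We have $\epsilon_0\le f^*\le1-\epsilon_0$, and for all $u\in\cU$ and $0<|t|<\epsilon_0$,
\[
C_0^{-1}|t|^{a(u)}\le|p-q|(u,f^*(u)+t)\le C_0|t|^{a(u)}.
\]
\item[(M2)] The function $a$ is $\alpha$-H\"older continuous for some $\alpha\in(0,1]$.
\end{itemize}
The bounds on $f^*$ say that the band in (M1) lies inside the cube. For smooth boundaries we need only the weaker log-H\"older condition, familiar from variable exponent function spaces:
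\begin{itemize}
\item[(M2$'$)] $|a(u)-a(v)|\le C_K/\log(e/\|u-v\|_\infty)$ for all $u\ne v$.
\end{itemize}
For the lower bounds we take $C_0\ge4$, $\epsilon_0\le1/4$ and $H$ sufficiently large.

For $\rho\ge0$ define the rate exponent
\[
r_\rho(\kappa)=\frac{\kappa+1}{\kappa+2+\rho\kappa},\qquad r_\rho(\infty)=\frac1{1+\rho}.
\]
It increases in $\kappa$ if $\rho<1$, equals $1/2$ if $\rho=1$, and decreases if $\rho>1$. We will use the identities
\begin{equation}\label{eq:id}
n^{-r_\rho(\kappa)}=\delta^{1+1/\kappa}=\sqrt{\delta^{1-\rho}/n}=(\delta^{-\rho}/n)^{r_0(\kappa)}
\quad\text{for }\delta=n^{-1/(1+2/\kappa+\rho)}.
\end{equation}
From now on $\rho=m/\beta$. Then $n^{-r_\rho(\kappa)}$ is the lower bound of \citet{mt99} under Tsybakov's condition $|\{|p-q|\le t\}|\lesssim t^\kappa$. Under (M1), that condition fails for every $\kappa>\kappa^-$.

\subsection{DNN in classification}

All networks use the activation $\sigma(t)=\max\{t,0\}$. \citet{kim21} proved fast but suboptimal rates for DNN classifiers under Tsybakov's condition. \citet{meyer22} reached the Mammen--Tsybakov rate up to logarithms, also for compositional boundaries, when the separation is bounded above and below with one common exponent. Under a similar two-sided condition, \citet{tvdg05} had obtained adaptive rates by penalized wavelet expansions. More recent work treats compositional class probabilities \citep{zhang25} and noiseless labels with a geometric margin \citep{gp25}, again with a single exponent.

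The closest result is the main theorem of \citet{hu22}; our comparisons refer to the arXiv version of July 2022. Under (M1) and (M2) it states the bound
\begin{equation}\label{eq:hu}
\tilde O\big(n^{-r_\rho(\kappa^-)}\big),
\end{equation}
and its proof gives the factor $(\log n)^{d+3}$. For compositional boundaries, $\rho$ is replaced by the ratio $\rho^*$ of Section \ref{sec:comp}.

\section{Main results -- exact rate of convergence}

At a point $u$, approximation and stochastic errors balance at the scale
\[
h_n(u)=n^{-1/(\beta(1+2a(u))+m)}.
\]
By \eqref{eq:id},
\begin{equation}\label{eq:hn}
n^{-r_\rho(K(u))}=h_n(u)^{\beta(1+a(u))}=\sqrt{h_n(u)^{\beta-m}/n}.
\end{equation}
We first bound the risk on one region in terms of this scale, and then assemble the regions.

\subsection{Localized convergence analysis}

Expand a polynomial $P$ in the monomials of $(u-u_Q)/h_Q$, and let $|P|_Q$ be the sum of the absolute values of its coefficients. Then $\sup_Q|P|\le|P|_Q\le|P|_{Q'}$, where $Q'$ is the dyadic parent of $Q$.

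Fix $b>0$ and integers $A\ge1$, $J\ge0$. Attach to each dyadic cube $Q$ of level at most $J$ a polynomial $P_Q$ of degree at most $b$, whose coefficients in this expansion lie in $h_Q^b\mathbb Z$, subject to
\[
|P_Q-P_{Q'}|_Q\le Ah_Q^b\qquad(\text{with }P_{Q'}=0\text{ if }Q=\cU).
\]
Let $f_j$ be the function equal to $P_Q$ on each cube of level $j$. We denote by $\cT(b,A,J)$ the finite family of all resulting functions $f=f_J$. Such coarse-to-fine quantization is classical; see \citet{surflet09} for its use with boundary fragments. Let $\hat f_{D,b,A,J}$ minimize $R_{n,D}$ over $\cT(b,A,J)$.

Call a dyadic cube $Q$ \emph{unresolved} if $h_n>h_Q$ on more than a fraction $2^{-m-1}$ of $Q$. Starting from a dyadic cube $D$, subdivide until a cube is unresolved or has level $J$, and call the resulting partition $\Pi(D,J)$. It is used only in the analysis.

\begin{proposition}\label{prop:local}
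Assume (M1) and $f^*\in\cH(m,\beta)$. Let $b$ be the largest multiple of $1/L$ not exceeding $\beta$, and let $A$ be a sufficiently large constant. If $h_D\ge\operatorname{ess\,sup}h_n$, $J\ge j(D)$ and $2^J\le2n^{1/(\beta+m)}$, then
\[
\EE\,\cE_D(\hat f_{D,b,A,J})\lesssim\int_D2^{-J\beta(1+a(u))}du
+\sum_{Q\in\Pi(D,J)}|Q|\sum_{j=j(Q)}^J\sqrt{2^{j(m-\beta)}/n}.
\]
\end{proposition}

\subsection{Construction of the global estimator}

\paragraph{Residual networks.}
A second family will capture compositional structure. Let $\mathcal N_s(W)$ be the set of ReLU networks with $s$ inputs, at most $L^2$ layers and at most $W$ nonzero weights, all in $2^{-L^2}\mathbb Z\cap[-1,1]$. Let $T_\tau(t)=\sigma(t+\tau)-\sigma(t-\tau)-\tau$ denote clipping to $[-\tau,\tau]$. The family $\cF(s,\varrho,J)$ consists of the networks
\begin{equation}\label{eq:res}
f(u)=\sum_{j=0}^J\sum_{|S|=s}T_{L2^{-j}}\big(\phi_{S,j}(u_S)-\phi'_{S,j}(u_S)\big),
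\qquad\phi_{S,j},\phi'_{S,j}\in\mathcal N_s(L^22^{j\varrho}).
\end{equation}
Thus larger branches may make only smaller corrections.

\paragraph{Selection.}
Given an ordered list of functions, a region $D$ and fresh data, make the first function the incumbent and go through the list. Replace the incumbent $f$ by the next function $g$ exactly when
\[
R_{n,D}(f)-R_{n,D}(g)>\tau_D(f,g):=L\sqrt{d_D(f,g)/n}+L^2/n.
\]
Return the last incumbent. This is a hold-out form of the comparison methods of \citet{t04} and \citet{k06}. The order matters because different models satisfy different margin inequalities, a situation studied by \citet{ab11}.

\paragraph{The classifier.}
Split the sample into three equal parts. We continue to write $n$ for the size of each, which affects only constants. Let $b$ and $\varrho$ range over $\{1/L,2/L,\dots,L\}$, $A$ over $\{1,\dots,L\}$, and $s$ over $\{1,\dots,m\}$.
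\begin{enumerate}
\item On the first part, compute $\hat f_{D,b,A,J}$ for all dyadic $D$ and all $J\ge j(D)$ with $2^{Jm}\le n$. Also compute a minimizer $\hat f_{s,\varrho,J}$ of $R_n$ over $\cF(s,\varrho,J)$ whenever $2^{J(1+\varrho)}\le n$.
\item On the second part, apply the selection rule on each $D$ to the functions $\hat f_{D,b,A,J}$, in any order. For each level $k$, glue the winners on the cubes of level $k$ into a function $\hat f^{(k)}$.
\item On the third part, apply the selection rule on $\cU$. List the $\hat f_{s,\varrho,J}$ first, by increasing $s$, and then the $\hat f^{(k)}$.
\item If the winner is piecewise polynomial, convert it to a ReLU network by Lemma \ref{lem:convert}.
\end{enumerate}
The output $\hat f_n$ is a ReLU network of depth $\tilde O(1)$ with $\tilde O(n)$ nonzero weights.

\subsection{Global convergence analysis}

Let $\cP(\beta,K)$ be the class of distributions that satisfy (M1) with profile $K$ and have $f^*\in\cH(m,\beta)$. The infimum defining $\cM_n(\cP(\beta,K))$ includes classifiers that know $\beta$ and $K$.

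\begin{theorem}\label{thm:exact}
For every $\beta>0$ and every $K$ satisfying (M2$\,'$),
\[
\cM_n(\cP(\beta,K))\asymp\sup_{\cP(\beta,K)}\EE\,\cE(\hat f_n)\asymp
\int_{\cU}n^{-\frac{\beta(K(u)+1)}{\beta(K(u)+2)+(d-1)K(u)}}\,du .
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:hu}]
For $\beta\ge d-1$ the integral is at most $n^{-r_\rho(\kappa^-)}$. If $\beta>d-1$ and $\{K=\kappa^-\}$ is a null set, it is of smaller order. For $\beta<d-1$ it equals $n^{-r_\rho(\kappa^+)+o(1)}$, which exceeds \eqref{eq:hu} by a power of $n$ whenever $K$ is not constant. So \eqref{eq:hu} cannot hold in that range. Its proof bounds every local rate by the rate at $\kappa^-$, and this step needs $\rho\le1$. That strong separation is the hard case for $\rho>1$ was pointed out by \citet{sn06}.
\end{remark}

We now drop (M2$'$). Let $\nu$ be a probability measure on $(0,\infty]$ whose support has minimum $\kappa^->0$. Let $\cP(\beta,\nu)$ be the union of the classes $\cP(\beta,K)$ over all measurable $K$ that have law $\nu$ under Lebesgue measure. Put $\psi(t)=\int t^{1/\kappa}\nu(d\kappa)$, let $\bar h_n$ be the unique solution of $nh^{\beta+m}\psi(h^\beta)^2=1$, and define
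\[
\Phi_n=\int n^{-r_\rho(\kappa)}\nu(d\kappa),\qquad
\Psi_n=\bar h_n^\beta\,\psi(\bar h_n^\beta)=\sqrt{\bar h_n^{\beta-m}/n}.
\]

\begin{theorem}\label{thm:rough}
For every such $\nu$,
\[
\cM_n(\cP(\beta,\nu))\asymp\sup_{\cP(\beta,\nu)}\EE\,\cE(\hat f_n)\asymp
\begin{cases}\Phi_n,&\beta>d-1,\\ \Psi_n,&\beta<d-1.\end{cases}
\]
For $\beta=d-1$, both risks lie between $cn^{-1/2}$ and $Cn^{-1/2}\log n$.
\end{theorem}

For $\beta>d-1$, then, the upper bound of Theorem \ref{thm:exact} needs no continuity of $K$. The proof shows that a least favourable profile sorts the values of $K$ when $\beta>d-1$, and mixes them finely when $\beta<d-1$.

\section{Main results -- beyond the smallest noise exponent}\label{sec:comp}

\subsection{Compositional boundaries of low interaction order}

Following \citet{sh20}, let $\cG$ be the class of compositions $g=g_l\circ\dots\circ g_0$ on $[0,1]^s$ of the following kind. We have $g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$ for $i<l$, with $d_0=s$, and $g_l:[0,1]^{d_l}\to\mathbb R$. Each component of $g_i$ depends on $t_i\le d_i$ of its variables and belongs to $\cH(t_i,\beta_i)$. Put $\bar\beta_i=\beta_i\prod_{j>i}(\beta_j\wedge1)$, let $i^*$ maximize $t_i/\bar\beta_i$, and set
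\[
d^*=t_{i^*},\qquad\beta^*=\bar\beta_{i^*},\qquad\rho^*=d^*/\beta^*.
\]
For $1\le s\le m$, let $\cP_s(\cG,K)$ be the class of distributions satisfying (M1) with profile $K$ and
\[
f^*(u)=\sum_{|S|=s}g_S(u_S),\qquad g_S\in\cG.
\]
The case $s=m$ is the compositional model of \citet{hu22}, and $s=1$, $l=0$ is their additive model. The exponents defined in the introduction satisfy $\kappa^-=\kappa_m\le\dots\le\kappa_1\le\kappa^+$.

The lower bounds require an architecture that can combine all $s$ inputs:
\begin{itemize}
\item[(W)] $d^*\le s\le t_0t_1\cdots t_l$, and $d_i\ge s$ for $1\le i\le l$.
\end{itemize}
This holds, for example, when $\cG=\cH(s,\beta)$.

\subsection{Optimal rate of convergence}

\begin{theorem}\label{thm:comp}
Let $K$ satisfy (M2). Put $\gamma=r_{\rho^*}(\kappa_s)$ if $\rho^*\le1$, and $\gamma=r_{\rho^*}(\kappa^+)$ if $\rho^*>1$. Then
\[
\sup_{\cP_s(\cG,K)}\EE\,\cE(\hat f_n)=\tilde O(n^{-\gamma}).
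\]
Under (W), $\cM_n(\cP_s(\cG,K))=\tilde\Theta(n^{-\gamma})$. If $K$ is only measurable, the upper bound holds with $\kappa^-$ in place of $\kappa_s$.
\end{theorem}

Low-dimensional structure therefore helps in two ways. It lowers the complexity exponent to $\rho^*$, as was known, and it raises the noise exponent to $\kappa_s$. When $\rho^*<1$ and $\kappa_s>\kappa^-$, the second effect improves the rate $n^{-r_{\rho^*}(\kappa^-)}$ by a power of $n$.

This gain requires pooling data from distant regions. Divide $\cU$ into $M^m$ equal cubes. Call a classifier \emph{cellwise} if its predictions over each cube depend only on the observations with $u_i$ in that cube. Fitting a separate network on each cell, as in the divide-and-conquer method with $M\asymp\log n$, gives a cellwise classifier.

\begin{proposition}\label{prop:cell}
Assume (M2) and (W), and let $M\to\infty$ with $M=n^{o(1)}$. Every cellwise classifier $\hat C$ satisfies $\sup_{\cP_s(\cG,K)}\EE\,\cE(\hat C)\ge n^{-r_{\rho^*}(\kappa^-)-o(1)}$.
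\end{proposition}

\section{An example}

Take $K(u)=1+16\sum_j(u_j-1/2)^2$. Then $\kappa^-=1$, $\kappa^+=1+4m$ and $\kappa_s=1+4(m-s)$. For $d=3$, Theorems \ref{thm:exact} and \ref{thm:comp} and Laplace's method give the following.
\begin{center}
\begin{tabular}{lll}
\hline
Boundary & Stated by \citet{hu22} & Minimax risk, attained by $\hat f_n$\\
\hline
Smooth, $\beta=4$ & $n^{-4/7}(\log n)^6$ & $\asymp n^{-4/7}(\log n)^{-1}$\\
Smooth, $\beta=1$ & $n^{-2/5}(\log n)^6$ (unattainable) & $\asymp n^{-10/29}(\log n)^{-2}$\\
Additive, $\beta=10$ & $\tilde O(n^{-20/31})$ & $\tilde\Theta(n^{-4/5})$\\
\hline
\end{tabular}
\end{center}
In the second row, allowing all rearrangements of $K$ raises the minimax risk to $\Psi_n\asymp n^{-10/29}(\log n)^{-18/29}$.

\section{Discussion}

The smallest local exponent does not determine the difficulty of classification. For smooth boundaries the local rates add up, and for structured boundaries information passes along coordinate fibres.

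Two logarithmic gaps remain, one in Theorem \ref{thm:rough} at $\beta=d-1$ and one in Theorem \ref{thm:comp}. As in \citet{hu22}, the classifier uses exact minimization of the 0-1 loss over structured families, so the results do not address gradient training. The rates that are exact up to constants come from piecewise polynomial fits, which are converted to networks afterwards.

\section{Technical details}

We begin by relating the excess risk to the error in the boundary.

\begin{lemma}\label{lem:risk}
Under (M1), for all measurable $f$ and $D$,
\[
\cE_D(f)\asymp\int_D(|f-f^*|\wedge1)^{1+a},\qquad d_D(f,f^*)\lesssim\cE_D(f)^{1/(1+\bar a)}.
\]
\end{lemma}
\begin{proof}
Put $\Delta=|f-f^*|(u)$. If $\Delta<\epsilon_0$, integrating (M1) in $z$ shows that the point $u$ contributes an amount of order $\Delta^{1+a(u)}$. Otherwise it contributes an amount between two positive constants. This proves the first claim. The second follows from $a\le\bar a$ and H\"older's inequality.
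\end{proof}

\noindent\textit{Proof road map.}
Define the centred process $Z_D(f)=\cE_D(f)-R_{n,D}(f)+R_{n,D}(f^*)$, which is additive in $D$. If $\hat f$ minimizes $R_{n,D}$ over a finite family containing a fixed function $f^\circ$, then $\cE_D(\hat f)-Z_D(\hat f)\le\cE_D(f^\circ)-Z_D(f^\circ)$. Hence
\begin{equation}\label{eq:basic}
\EE\,\cE_D(\hat f)\le2\cE_D(f^\circ)+2\EE\max_f\{Z_D(f)-\tfrac12\cE_D(f)\}.
\end{equation}
The last term is an offset process, as in \citet{lrs15}. We bound it by chaining down to a finite resolution, as \citet{aud04} did under entropy assumptions. The main additional steps are to start the chain at a different scale on each cube of $\Pi(D,J)$, and to prove a stronger margin inequality for functions of low interaction order.

\subsection{Approximation error}

\begin{lemma}\label{lem:tree}
Let $f^*$, $b$ and $A$ be as in Proposition \ref{prop:local}. There are polynomials $P_Q^*$ that satisfy the constraints defining $\cT(b,A,J)$ and $\sup_Q|P_Q^*-f^*|\lesssim h_Q^b$.
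\end{lemma}
\begin{proof}
The numbers $b$ and $\beta$ have the same integer part. Take the Taylor polynomial of $f^*$ at $u_Q$ of degree $\lceil\beta\rceil-1$, and round its coefficients to $h_Q^b\mathbb Z$. The error on $Q$ is $O(h_Q^b)$, so $\sup_Q|P_Q^*-P_{Q'}^*|\lesssim h_Q^b$. Norms on polynomials of fixed degree are equivalent, and the constraint follows for a large constant $A$.
\end{proof}

The next lemma is a quantized form of the approximation theorem of \citet{sh20}.

\begin{lemma}[\citealp{meyer22}, Lemmas 3.9 and 3.3 of the July 2022 version]\label{lem:meyer}
For $g\in\cG$ and $0<\epsilon<c$, there is a ReLU network within $\epsilon$ of $g$ in sup norm that has $O(\log(1/\epsilon))$ layers and $O(\epsilon^{-\rho^*}\log(1/\epsilon))$ nonzero weights, all in $2^{-k}\mathbb Z\cap[-1,1]$ for an integer $k=O(\log(1/\epsilon))$. Moreover, $\log|\mathcal N_s(W)|\lesssim W(L^2+\log W)$ for $W\ge2$.
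\end{lemma}

\begin{lemma}\label{lem:convert}
Each $\hat f^{(k)}$ can be converted to a ReLU network of depth $\tilde O(1)$ with $\tilde O(n)$ nonzero weights, changing the risk by $O(1/n)$.
\end{lemma}
\begin{proof}
There are at most $n$ dyadic pieces $Q$. Each carries a polynomial of degree at most $L$ with $|P_Q|_Q\le A(J+1)\lesssim L^2$. By Proposition 3 of \citet{y17}, a ReLU network of size $O(\log(1/\epsilon))$ multiplies two numbers in $[0,1]$ with error at most $\epsilon$. Iterating it, with clipping to $[0,1]$, computes each monomial with error at most $L\epsilon$. So a network $\tilde P_Q$ of size $\tilde O(1)$ is within $1/n$ of $P_Q$ on $Q$.

With $v=(u-u_Q)/h_Q$, let $\chi_Q(u)=1\wedge\sigma(n\min_j\{v_j\wedge(1-v_j)\})$. This function vanishes off $Q$ and equals $1$ on all but a fraction $2m/n$ of $Q$. The ReLU network $\sum_Q\min\{\sigma(\tilde P_Q),\chi_Q\}$ is therefore within $O(1/n)$ in $L_1$ of $\hat f^{(k)}$ clipped to $[0,1]$. Clipping does not change the risk, and the densities are bounded.
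\end{proof}

\subsection{Stochastic error}

The losses of $C_f$ and $C_g$ on $D$ differ with probability at most $C_0d_D(f,g)$. Bernstein's inequality gives, for $w>0$,
\begin{equation}\label{eq:bern}
\PP\Big(|Z_D(f)-Z_D(g)|>C\big(\sqrt{w\,d_D(f,g)/n}+w/n\big)\Big)\le2e^{-w}.
\end{equation}

\begin{lemma}\label{lem:dev}
Let countably many fixed pairs $(f_i,g_i)$ carry weights $w_i\ge1$ with $\sum_ie^{-w_i}\lesssim1$. There is a random variable $\xi\ge0$ with $\EE\xi^4\lesssim1$ such that, for all $i$,
\[
|Z_D(f_i)-Z_D(g_i)|\le\xi\big(\sqrt{w_id_D(f_i,g_i)/n}+w_i/n\big).
\]
\end{lemma}
\begin{proof}
Let $\xi$ be the supremum of the ratios. For $t\ge1$, \eqref{eq:bern} gives $\PP(\xi>Ct)\le2\sum_ie^{-tw_i}\lesssim e^{-t}$.
\end{proof}

For $\kappa\in(0,\infty]$ and $\theta=1/(1+1/\kappa)$ we have $1/(2-\theta)=r_0(\kappa)$. Young's inequality then gives
\begin{equation}\label{eq:young}
\sqrt{vt^\theta}\le t/2+Cv^{r_0(\kappa)}\qquad(v,t\ge0).
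\end{equation}

\begin{lemma}\label{lem:select}
Apply the selection rule on $D$ to fixed functions $f_1,\dots,f_N$, with $N\le n$, and let $\check f$ be the winner. Suppose that $d_D(f_i,f^*)\le L^C(\cE_D(f_i)+1/n)^{1/(1+1/\kappa)}$ for all $i\le k$. Then
\[
\EE\,\cE_D(\check f)\le2\cE_D(f_k)+\tilde O(n^{-r_0(\kappa)}).
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:bern} with $w=cL^2$. Outside an event of probability at most $1/n$, all pairs satisfy $|Z_D(f_i)-Z_D(f_j)|\le\tau_D(f_i,f_j)$. In that case every replacement lowers $\cE_D$, so it suffices to bound the risk of the incumbent $f$ just after $f_k$ has been considered. We may assume $\cE_D(f)>\cE_D(f_k)$. Then $f$ precedes $f_k$ and was not replaced by it, so $\cE_D(f)\le\cE_D(f_k)+2\tau_D(f,f_k)$. With $t=\cE_D(f)+1/n$, the hypothesis gives $d_D(f,f_k)\le2L^Ct^\theta$. Now apply \eqref{eq:young}. The exceptional event contributes at most $1/n$.
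\end{proof}

\subsection{Localized convergence analysis}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Since $0\le\beta-b<1/L$, we have $2^{-jb}\asymp2^{-j\beta}$ for $j\le J$. Use \eqref{eq:basic} with the function $f^\circ$ given by Lemma \ref{lem:tree}. By Lemma \ref{lem:risk}, $\cE_D(f^\circ)$ is bounded by a multiple of the first term in the proposition.

Fix $Q\in\Pi(D,J)$, of level $i$. For $i\le j\le J$ put
\[
N_j=2^{(j-i)m},\qquad s_j=\sqrt{2^{-j(\beta+m)}/n}\gtrsim1/n.
\]
Then $N_js_j=|Q|\sqrt{2^{j(m-\beta)}/n}$. By additivity, it suffices to show that
\begin{equation}\label{eq:cube}
\EE\max_{f\in\cT(b,A,J)}\{Z_Q(f)-\tfrac12\cE_Q(f)\}\lesssim\sum_{j=i}^JN_js_j.
\end{equation}
Fix a representation of each $f$, and let $t=t(f)=|P_Q-P_Q^*|_Q/h_Q^b$. This is an integer, and at most $(2t+1)^C$ polynomials $P_Q$ give each value $t$.

\emph{Fluctuation.} Given $P_Q$, the pair $(f_j,f_{j-1})$ has at most $e^{C_1N_j}$ restrictions to $Q$, because each polynomial has boundedly many choices given its parent. For $i<j\le J$, give such a pair the weight $(C_1+1)N_j+\sqrt{1+t}$. Give the pair $(f_i,f^*)$ the weight $\sqrt{1+t}$. These weights satisfy the hypothesis of Lemma \ref{lem:dev}. The distances are
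\[
d_Q(f_j,f_{j-1})\lesssim|Q|2^{-j\beta}=nN_js_j^2,\qquad d_Q(f_i,f^*)\lesssim(1+t)ns_i^2.
\]
Consequently $|Z_Q(f_i)|\lesssim\xi(1+t)^{3/4}s_i$ and
\[
|Z_Q(f_j)-Z_Q(f_{j-1})|\lesssim\xi\big(N_js_j+(1+t)^{1/2}N_j^{1/2}s_j\big).
\]
As $N_j^{1/2}s_j=2^{-(j-i)\beta/2}s_i$, summing gives
\begin{equation}\label{eq:fluct}
|Z_Q(f)|\lesssim\xi\sum_{j=i}^JN_js_j+\xi(1+t)^{3/4}s_i.
\end{equation}

\emph{Drift.} We have $h_n\le2h_Q$ on at least half of $Q$. For $Q=D$ this follows from the hypothesis. Otherwise the parent $Q'$ is not unresolved, so $|\{u\in Q':h_n>2h_Q\}|\le2^{-m-1}|Q'|=|Q|/2$. On this half, $h_Q^{\beta(1+2a)+m}\gtrsim1/n$, that is,
\begin{equation}\label{eq:half}
|Q|\,h_Q^{\beta(1+a(u))}\gtrsim s_i.
\end{equation}

Every polynomial $P$ of degree at most $\beta$ satisfies $|P|\ge c|P|_Q$ on at least three quarters of $Q$. Indeed, rescale to the unit cube and normalize $|P|_Q=1$. If no $c$ worked, compactness would give a nonzero polynomial vanishing on a set of positive measure.

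On $Q$ we have $f-f^*=P_Q-P_Q^*+O(h_Q^\beta)$. So if $t$ exceeds a constant $t_0$, then $|f-f^*|\ge cth_Q^\beta\ge h_Q^\beta$ on three quarters of $Q$. This bound and \eqref{eq:half} hold together on at least a quarter of $Q$. Since $\|f-f^*\|_\infty\lesssim1$, Lemma \ref{lem:risk} gives $\cE_Q(f)\gtrsim ts_i$ for $t>t_0$.

Finally, $\sup_{t\ge0}\{C\xi(1+t)^{3/4}-ct\,\mathbb I\{t>t_0\}\}\lesssim1+\xi^4$. Together with \eqref{eq:fluct}, this proves \eqref{eq:cube}.
\end{proof}

\subsection{Global convergence analysis}\label{sec:global}

\begin{proof}[Upper bounds in Theorems \ref{thm:exact} and \ref{thm:rough}]
In Theorem \ref{thm:exact}, let $\nu$ be the law of $K$, so that the integral is $\Phi_n$. Choose $c_*>0$ with
\[
c_*\le\frac1{\beta(1+2\bar a)+m},\qquad mc_*<r_0(\kappa^-)-\max\{r_\rho(\kappa^-),1/2\}.
\]
Let $k=\lfloor c_*\log_2n\rfloor$, and call the cubes of level $k$ \emph{blocks}. Each block $D$ has $h_D\ge\operatorname{ess\,sup}h_n$.

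By Lemma \ref{lem:risk}, Lemma \ref{lem:select} applies to any list with $\kappa=\kappa^-$. Use it in Steps 2 and 3, conditionally on the earlier data, and then use Lemma \ref{lem:convert}. For any levels $J_D$ allowed in Proposition \ref{prop:local},
\[
\EE\,\cE(\hat f_n)\lesssim\sum_D\EE\,\cE_D(\hat f_{D,b,A,J_D})+\tilde O(n^{mc_*-r_0(\kappa^-)}).
\]
Every neighbourhood of $\kappa^-$ has positive $\nu$-measure, so $\Phi_n\ge n^{-r_\rho(\kappa^-)-o(1)}$. Also $\Psi_n\ge n^{-1/2}$ when $\beta\le m$. The remainder is thus negligible in each case below. It remains to choose $J_D$.

\emph{Under (M2$\,'$).} On a block, $a$ oscillates by $O(1/L)$, so $h_n$ varies by a bounded factor. Let $J_D$ be the largest $J$ with $2^{-J}\ge\sup_Dh_n$. No subcube of $D$ of level at most $J_D$ is unresolved, so all cubes of $\Pi(D,J_D)$ have level $J_D$. By \eqref{eq:hn}, both terms in Proposition \ref{prop:local} are of order $\int_Dn^{-r_\rho(K)}$.

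\emph{Measurable $K$ and $\beta\ge m$.} Let $J_D=J$ be the smallest integer with $2^{-J}<n^{-1/(\beta+m)}$. Then $2^{-J}<h_n$ everywhere. So the first terms sum to at most $\Phi_n$, and every $Q\in\Pi(D,J)$ is unresolved. If $\beta>m$, the sum over $j$ is geometric, and $Q$ contributes at most a multiple of
\[
|Q|\sqrt{h_Q^{\beta-m}/n}\le2^{m+1}\int_Q\sqrt{h_n^{\beta-m}/n}=2^{m+1}\int_Qn^{-r_\rho(K)}.
\]
If $\beta=m$, it contributes at most $|Q|(J+1)n^{-1/2}$.

\emph{Measurable $K$ and $\beta<m$.} From $t^{\bar a}\le\psi(t)\le1$ on $(0,1]$ we get $n^{-1/(\beta+m)}\le\bar h_n\le\operatorname{ess\,sup}h_n$. Let $J_D=J$ be the smallest integer with $2^{-J}\le\bar h_n$. The first terms sum to at most $\bar h_n^\beta\psi(\bar h_n^\beta)=\Psi_n$. Each sum over $j$ is dominated by its last term, so the second terms sum to $O(\sqrt{2^{J(m-\beta)}/n})=O(\Psi_n)$.
\end{proof}

\subsection{Convergence analysis under low interaction order}

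Let $V_s$ be the space of sums $\sum_{|S|=s}g_S(u_S)$ of bounded measurable functions, with $V_0$ the constants. The next lemma says that a function in $V_s$ is controlled by its values on any thick set that meets every fibre. It matters that the constant is only polynomial in the thickness. The proof uses the mixed differences behind the decomposition of \citet{h48}.

\begin{lemma}\label{lem:observe}
Let $E\subset\cU$ be measurable and $0<\lambda\le1/2$. Suppose that for each $|S|=s$ and $v\in[0,1]^S$ there is $w\in\cU$ with $w_S=v$ and $\{u\in\cU:\|u-w\|_\infty\le\lambda\}\subset E$. Then, with $C$ depending only on $m$,
\[
\int_{\cU}|\Delta|\le\lambda^{-C}\int_E|\Delta|\qquad\text{for all }\Delta\in V_s.
\]
\end{lemma}
\begin{proof}
We use induction on $s$. The case $s=0$ follows from $|E|\ge\lambda^m$. Let $s\ge1$ and $\Delta=\sum_Sg_S$. For $|S|=s$ and $x,x'\in[0,1]^S$, define
\[
\nabla_S(x,x')=\sum_{T\subset S}(-1)^{|T|}\Delta(x'_T,x_{S\setminus T},w),\qquad w\in[0,1]^{S^c}.
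\]
Each $g_{S'}$ with $S'\ne S$ ignores some coordinate in $S$ and cancels. So $\nabla_S$ does not depend on $w$. Moreover, $\Delta_S(x)=\int\nabla_S(x,x')dx'$ equals $g_S(x)$ plus functions of fewer than $s$ variables. Hence $\Delta'=\Delta-\sum_S\Delta_S$ lies in $V_{s-1}$.

Let $N=\lceil2/\lambda\rceil$ and cut each segment from $x_j$ to $x'_j$ into $N$ equal parts. By telescoping in each coordinate, $\nabla_S(x,x')$ is the sum over $k\in\{0,\dots,N-1\}^S$ of $\nabla_S(y,y')$, where
\[
y_j=x_j+k_j(x'_j-x_j)/N,\qquad y'_j=y_j+(x'_j-x_j)/N.
\]
For each $k$, the linear map $(x,x')\mapsto(y,y')$ has determinant $N^{-s}$. Therefore
\[
\int|\Delta_S|\le N^{2s}\iint_{\|y-y'\|_\infty\le1/N}|\nabla_S(y,y')|\,dy\,dy'.
\]

For $v\in\{0,1/N,\dots,1\}^S$, let $I_v$ be the box of points of $[0,1]^S$ within $\lambda$ of $v$. The sets $I_v\times I_v$ cover the domain of integration. By hypothesis there is a box $W_v\subset[0,1]^{S^c}$ of volume at least $\lambda^{m-s}$ with $I_v\times W_v\subset E$. Averaging the definition of $\nabla_S$ over $w\in W_v$ gives
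\[
\iint_{I_v\times I_v}|\nabla_S|\le2^s\lambda^{-m}\int_E|\Delta|.
\]
Summing over the $(N+1)^s$ points $v$ yields $\int|\Delta_S|\le\lambda^{-C}\int_E|\Delta|$. It follows that $\int_E|\Delta'|\le\lambda^{-C}\int_E|\Delta|$, with a larger $C$. The hypothesis for $s$ implies the one for $s-1$, so the induction hypothesis applies to $\Delta'$ and finishes the proof.
\end{proof}

\begin{lemma}\label{lem:margin}
Assume (M1), (M2) and $f^*\in V_s$. Every $f\in V_s$ with $\|f\|_\infty\le2^{m+1}L$ satisfies
\[
d(f,f^*)\le L^C(\cE(f)+1/n)^{1/(1+1/\kappa_s)}.
\]
In particular, this holds on $\cF(s',\varrho,J)$ for every $s'\le s$.
\end{lemma}
\begin{proof}
Let $\pi=1+1/\kappa_s+1/L$ and $E=\{u:1+a(u)\le\pi\}$. By the definition of $\kappa_s$, every fibre $\{u_S=v\}$ contains a point at which $a\le1/\kappa_s$. By (M2), Lemma \ref{lem:observe} applies with $\lambda=cL^{-1/\alpha}$. Put $\Delta=f-f^*$, so that $|\Delta|\lesssim L(|\Delta|\wedge1)$. By H\"older's inequality and Lemma \ref{lem:risk},
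\[
\int_{\cU}|\Delta|\le L^C\int_E(|\Delta|\wedge1)\le L^C\Big(\int_E(|\Delta|\wedge1)^\pi\Big)^{1/\pi}\lesssim L^C(\cE(f)+1/n)^{1/\pi}.
\]
Changing the exponent by at most $1/L$ costs a factor of at most $n^{1/L}\le e$.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:comp}]
Choose the grid point $\varrho\in[\rho^*,\rho^*+1/L)$, and put
\[
\varepsilon_n=n^{-r_\varrho(\kappa_s)}+n^{-r_\varrho(\kappa^+)}\asymp n^{-\gamma}.
\]
Let $i$ and $J$ be the largest integers with $2^i\le n^{1/(1+2/\kappa_s+\varrho)}$ and $2^J\le n^{1/(1+2/\kappa^++\varrho)}$. Then $i\le J$ and $2^{J(1+\varrho)}\le n$.

By Lemma \ref{lem:meyer}, for $j\le J$ there are $\phi_{S,j}\in\mathcal N_s(L^22^{j\varrho})$ within $2^{-j}$ of $g_S$. Use them in \eqref{eq:res}, with $\phi'_{S,j}=\phi_{S,j-1}$ and $\phi'_{S,0}=0$. No clipping occurs, so the sum telescopes to a function $f^\circ$ with $\|f^\circ-f^*\|_\infty\lesssim2^{-J}$. Lemma \ref{lem:risk} and \eqref{eq:id} give $\cE(f^\circ)\lesssim2^{-J(1+1/\kappa^+)}\lesssim\varepsilon_n$.

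For $f\in\cF(s,\varrho,J)$, let $f_j$ be the partial sum of \eqref{eq:res} up to $j$. There are at most $\exp(L^C2^{j\varrho})$ sequences $(f_0,\dots,f_j)$. Also $\|f_j-f_{j-1}\|_\infty\lesssim L2^{-j}$, and so $d(f_i,f^*)\le d(f,f^*)+CL2^{-i}$. Apply Lemma \ref{lem:dev} to the pairs $(f_i,f^*)$ and $(f_j,f_{j-1})$, $i<j\le J$, with weight $L^{C+1}2^{j\varrho}$ at level $j$. For $i\le j\le J$,
\[
2^{j\varrho}/n\le\sqrt{2^{j(\varrho-1)}/n}\lesssim\varepsilon_n,
\]
because the middle term is monotone in $j$ and \eqref{eq:id} evaluates it at both ends. Summing the chain gives
\[
|Z(f)|\le\xi L^C\Big(\varepsilon_n+\sqrt{2^{i\varrho}d(f,f^*)/n}\Big).
\]
By Lemma \ref{lem:margin}, \eqref{eq:young} and \eqref{eq:id}, the right side is at most
\[
\tfrac12\cE(f)+(1+\xi^2)L^C\big(\varepsilon_n+(2^{i\varrho}/n)^{r_0(\kappa_s)}\big)=\tfrac12\cE(f)+(1+\xi^2)\,\tilde O(\varepsilon_n).
\]
So \eqref{eq:basic} gives $\EE\,\cE(\hat f_{s,\varrho,J})=\tilde O(\varepsilon_n)$.

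In Step 3, this candidate and all its predecessors have order at most $s$. By Lemma \ref{lem:margin}, Lemma \ref{lem:select} applies with $\kappa=\kappa_s$, and its remainder is $\tilde O(n^{-r_0(\kappa_s)})=O(\varepsilon_n)$. Step 4 adds $O(1/n)$. For measurable $K$, repeat the argument with $\kappa^-$ in place of $\kappa_s$ and Lemma \ref{lem:risk} in place of Lemma \ref{lem:margin}.
\end{proof}

\subsection{Lower bounds}

As in \citet{mt99}, we use Assouad's method. Our hypotheses must also satisfy (M1) with the prescribed profile and keep the classes balanced.

Fix $\Lambda\ge2$ with $(1-1/\Lambda)^{-(1+\bar a)}\le2$. Let $\delta$ and $g$ be measurable functions on $\cU$ with $0<\delta\le1/(4\Lambda)$ and $|g|\le\delta$. Write $t=z-1/2$ and $\varsigma=\operatorname{sign}(g(u)-t)$, and define
\[
\eta_g(u,z)=\frac\varsigma4\times
\begin{cases}
|g-t|^a\Big(\dfrac{\Lambda\delta}{\Lambda\delta+\varsigma g}\Big)^{1+a},&|t|\le\Lambda\delta,\\[2ex]
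|t|^a,&|t|>\Lambda\delta.
\end{cases}
\]
By the choice of $\Lambda$,
\begin{equation}\label{eq:eta}
\tfrac18|g-t|^a\le|\eta_g|\le\tfrac12|g-t|^a\le\tfrac12\qquad(t\ne g).
\end{equation}
For each $u$, the positive and negative parts of $\eta_g$ on $|t|\le\Lambda\delta$ both have integral $(\Lambda\delta)^{1+a}/(4(1+a))$. Outside this window $\eta_g$ is odd in $t$. Hence $p=1+\eta_g$ and $q=1-\eta_g$ are densities, and they satisfy (M1) with $f^*=1/2+g$. Under this distribution, $x$ is uniform and $\EE[y\mid x]=\eta_g(x)$.

\begin{lemma}\label{lem:assouad}
Let $0\le\varphi_i\le\delta$ be finitely many measurable functions with disjoint sets $U_i=\{\varphi_i>0\}$, and suppose that $n\int_{U_i}\delta^{1+2a}\lesssim1$ uniformly in $i$. Draw $g=\sum_i\omega_i\varphi_i$ with independent uniform $\omega_i\in\{0,1\}$. Then every classifier has average excess risk at least $c\sum_i\int\varphi_i^{1+a}$.
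\end{lemma}
\begin{proof}
Changing $\omega_i$ changes $\eta_g$ only where $u\in U_i$ and $|t|\le\Lambda\delta$, and there $|\eta_g|\lesssim\delta^a$. The Kullback--Leibler divergence between the two laws of the sample is therefore at most
\[
n\int\frac{(\eta_g-\eta_{g'})^2}{1-\eta_{g'}^2}\lesssim n\int_{U_i}\delta^{1+2a}\lesssim1.
\]
The two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Lemma 2.6]{t09}. So every test of $\omega_i$ has average error at least $c$.

At a point with $u\in U_i$ and $\varphi_i(u)/3<t<2\varphi_i(u)/3$, the Bayes label is $2\omega_i-1$. The prediction at that point is thus a test of $\omega_i$. By \eqref{eq:eta}, an error costs $|\eta_g|\gtrsim\varphi_i(u)^{a(u)}$. Integrate over these points and sum over $i$.
\end{proof}

We need a fixed bump $\phi$ in each dimension: a smooth function with values in $[0,1]$, compactly supported in the open unit cube and equal to $1$ on its middle third in every coordinate. Put $\varphi_Q=ch_Q^\beta\phi((u-u_Q)/h_Q)$. For small $c$ and any disjoint cubes, $1/2+\sum_Q\omega_Q\varphi_Q\in\cH(m,\beta)$. Indeed, each summand has norm $O(c)$, and a difference between two points involves at most two summands.

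\begin{proof}[Lower bound in Theorem \ref{thm:exact}]
Use the blocks $D$ of Section \ref{sec:global}, on which $a$ oscillates by $O(1/L)$. Tile each block by dyadic cubes $Q$ with $h_Q\asymp h_n$, and put $\delta=h_Q^\beta$ on $Q$. By the definition of $h_n$, $n\int_Q\delta^{1+2a}\lesssim1$. By \eqref{eq:hn}, $\int\varphi_Q^{1+a}\gtrsim\int_Qn^{-r_\rho(K)}$. Lemma \ref{lem:assouad} gives the claim.
\end{proof}

\begin{proof}[Lower bounds in Theorem \ref{thm:rough}]
Let $K^*$ be the quantile function of $\nu$.

For $\beta>m$, take $K(u)=K^*(u_1)$. Since $a$ is monotone in $u_1$, the blocks on which it oscillates by more than $1/L$ have total volume at most $\bar aL2^{-k}$. They contribute at most $\bar aL2^{-k}n^{-r_\rho(\kappa^-)}=o(\Phi_n)$ to $\Phi_n$. The preceding proof, applied to the other blocks, gives the lower bound $c\Phi_n$.

For $\beta\le m$, tile $\cU$ by dyadic cubes of side $h\asymp\bar h_n$ and take $\delta=h^\beta$. Let $\eta_g^\kappa$ denote $\eta_g$ for the constant profile $\kappa$, with the same $\Lambda$. Consider the auxiliary model in which $x$ is uniform and $\EE[y\mid x]=\bar\eta_g(x):=\int\eta_g^\kappa(x)\,\nu(d\kappa)$. All the $\eta_g^\kappa$ have the same sign, so \eqref{eq:eta} gives $|\bar\eta_g|\asymp\psi(|g-t|)$. The proof of Lemma \ref{lem:assouad} therefore applies with $\psi(\cdot)$ in place of $(\cdot)^a$. Since $nh^m\delta\psi(\delta)^2\asymp1$, the average excess risk in the auxiliary model is at least $c\delta\psi(\delta)\asymp\Psi_n$.

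To return to $\cP(\beta,\nu)$, divide $\cU$ into $N$ equal slabs in the first coordinate. On slab $j$ put
\[
K_\zeta(u)=K^*\big((Nu_1+\zeta_j)\bmod1\big),
\]
where the $\zeta_j$ are independent and uniform on $[0,1]$. Every $K_\zeta$ has law $\nu$. Draw $\zeta$, and then draw the sample and one test observation from $\eta_g$ with profile $K_\zeta$. With probability at least $1-(n+1)^2/N$, their features lie in distinct slabs. Given such features, the labels are independent with means $\bar\eta_g(x_i)$. So for each $g$, the law of these $n+1$ observations tends in total variation to its law in the auxiliary model as $N\to\infty$.

The expected excess risk is the mean of $\mathbb I\{\hat C(x)\ne y\}-\mathbb I\{C_{1/2+g}(x)\ne y\}$ at the test observation. This is a bounded function of the $n+1$ observations and does not involve $\zeta$. Hence $\cM_n(\cP(\beta,\nu))\gtrsim\Psi_n$. For $\beta=m$ we have $\Psi_n=n^{-1/2}$.
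\end{proof}

For compositional classes we modify the construction of \citet{sh20} so that the perturbations are confined to a small cube in all $s$ variables.

\begin{lemma}\label{lem:bumps}
Assume (W). Let $B\subset[0,1]^s$ be a cube of side $2\lambda\le1$, and let $0<\delta\le(c\lambda^2)^{\beta^*}$. There are functions $0\le\varphi_i\le\delta$, with disjoint supports in $B$, such that $1/2+\sum_i\omega_i\varphi_i\in\cG$ for every binary $\omega$ and, for a constant $C_1$,
\[
|\{\varphi_i>0\}|\le\lambda^{-C_1}\delta^{\rho^*},\qquad
\Big|\Big\{\sum_i\varphi_i\ge\lambda^{C_1}\delta\Big\}\Big|\ge\lambda^{C_1}.
\]
\end{lemma}
\begin{proof}
Consider the tree with its root in layer $l$, in which each node of layer $i$ has $t_i$ children and the children of layer $0$ are leaves. Mark one node of layer $i^*$. By (W), we can choose $s$ leaves, including one below or equal to each child of the marked node. Keep only the paths from these leaves to the root, and label the leaves by the $s$ coordinates. Each layer has at most $s$ nodes, so the tree fits the architecture. Unused components are set to zero.

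Let $o$ be the centre of $B$, let $\mu=\lambda^2/(t_0\cdots t_l)$, and let $h=\delta^{1/\beta^*}\le\mu/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The nodes compute the following.
\begin{itemize}
\item Leaf $j$ outputs $(u_j-o_j)^2$. This map is absorbed into layer $0$.
\item The marked node maps its inputs $y$ to $h^{\beta_{i^*}}\sum_i\omega_i\phi((y-y^{(i)})/h)$. Here the $y^{(i)}$ are the lower corners of $\lfloor\mu/(2h)\rfloor^{d^*}$ disjoint cubes of side $h$ in $[\mu/2,\mu]^{d^*}$.
\item An ancestor of the marked node in layer $i$ outputs $\mu^{\lceil\beta_i\rceil}y_0^{\beta_i\wedge1}\prod_{j\ge1}\chi(y_j/\mu)$. Here $y_0$ is its input on the path from the marked node, and the $y_j$ are its other inputs.
\item Every other node outputs the average of its inputs.
\end{itemize}
Finally, add $1/2$ at the root. All inner outputs lie in $[0,1]$, and the H\"older norms are bounded independently of $h$ and $\lambda$. So the composition belongs to $\cG$ when $H$ is large. The bumps are disjoint and the ancestors map $y_0=0$ to $0$. Hence the composition has the form $1/2+\sum_i\omega_i\varphi_i$, with $0\le\varphi_i\le h^{\beta^*}=\delta$.

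The inputs of the marked node and the side inputs $y_j$ of its ancestors depend on disjoint groups of coordinates, which together contain all $s$ coordinates. Each is a convex combination of the $(u_j-o_j)^2$ in its group, with fixed weights at least $1/(t_0\cdots t_l)$. Where $\varphi_i>0$, all these inputs are at most $\mu$, which forces $u\in B$.

For a group of $k$ coordinates and $\tau\le\mu$, the set where the input is at most $\tau$ is an ellipsoid of volume proportional to $\tau^{k/2}$. Under Lebesgue measure the inputs are therefore independent, have densities between $\lambda^C$ and $\lambda^{-C}$ on $[\mu/2,\mu]$, and are at most $\mu/2$ with probability at least $\lambda^C$. This gives $|\{\varphi_i>0\}|\le\lambda^{-C}h^{d^*}=\lambda^{-C}\delta^{\rho^*}$. It also shows that, on a set of measure at least $\lambda^C$, one bump and all the factors $\chi$ equal $1$. There $\sum_i\varphi_i\ge\lambda^C\delta$.
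\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:comp}]
Let $\kappa$ be either $\kappa_s$ or $\kappa^+$. In both cases there are $S$ and $w$ such that $K(w)=\kappa$ is the maximum of $K$ on the fibre $\{u_S=w_S\}$. Let $\lambda=L^{-1/\alpha}$, and let $B=B_S\times B_{S^c}\subset\cU$ be a cube of side $2\lambda$ containing $w$. By (M2),
\[
a\ge1/\kappa-C/L\ \text{ on }\{u_S\in B_S\},\qquad a\le1/\kappa+C/L\ \text{ on }B.
\]
Apply Lemma \ref{lem:bumps} to $B_S$ with $\delta=(\lambda^{C_1}/n)^{1/(1+2/\kappa+\rho^*)}$. Use the resulting functions as $g_S$, and set all other components to zero. Since $\delta^{-1/L}=O(1)$,
\[
n\int_{U_i}\delta^{1+2a}\lesssim n\lambda^{-C_1}\delta^{\rho^*+1+2/\kappa}=1.
\]
Lemma \ref{lem:assouad} bounds the minimax risk from below by a multiple of
\[
\sum_i\int_B\varphi_i^{1+a}\ge\lambda^{C_1+m-s}(\lambda^{C_1}\delta)^{1+1/\kappa+C/L}\ge L^{-C}n^{-r_{\rho^*}(\kappa)}.\qedhere
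\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cell}]
Let $B$ be a closed cell containing a minimizer of $K$. Put $\lambda=1/(2M)=n^{-o(1)}$ and $\kappa=\max_BK$. On $B$ we have $1/\kappa\le a\le\bar a=1/\kappa+o(1)$. Fix any $S$ with $|S|=s$, and take $\delta$ and the $\varphi_i$ as in the preceding proof.

Predictions over $B$ use only the observations in $B$. For those predictions, the proof of Lemma \ref{lem:assouad} holds with all integrals restricted to $B$. The condition $n\int_{U_i\cap B}\delta^{1+2a}\le1$ is satisfied. So the worst-case risk is at least
\[
c\lambda^{C_1+m-s}(\lambda^{C_1}\delta)^{1+\bar a}=n^{-r_{\rho^*}(\kappa^-)-o(1)}.\qedhere
\]
\end{proof}

\end{document}
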